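# EXACT FORMULAS FOR A FRÉCHET NORMAL CONE: INFINITE LINEAR INEQUALITY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the Fréchet normal cone to the graph of the normal cone mapping of a possibly infinite linear inequality system in a Banach space. The coefficients are bounded and weak\* continuous in the index, the right-hand side is perturbed in the supremum norm, and no constraint qualification is imposed. The estimates of Yao and Yen, Nam, and Qui, and the exact formulas that followed them, concern finitely many inequalities. In reflexive spaces our formula involves a countable set of indispensable indices, and this simpler form fails for some system in every nonreflexive space. For unit coefficient vectors in a Euclidean space, Qui's lower estimate holds on the whole graph if and only if there are finitely many distinct vectors. We also compute the limiting normal cone when the space is reflexive, the index set is compact without isolated points, the coefficients are norm continuous, and the Slater condition holds.

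*2020 Mathematics Subject Classification.* 49J53, 49J52, 90C34.

*Key words and phrases.* Infinite linear inequality system, right-hand side perturbation, indispensable index, Fréchet normal cone, limiting normal cone.

## 1. Introduction

Throughout, $X$ is a real Banach space, $T$ is a nonempty completely regular Hausdorff space of indices, and $Y=C_b(T)$ is the space of bounded continuous real functions on $T$ with the supremum norm. We fix a bounded, weak\* continuous map $t\mapsto a_t^*$ from $T$ to $X^*$. It defines a bounded operator $A:X\to Y$ by $(Ax)(t)=\langle a_t^*,x\rangle$, and the closed convex sets

$$\Theta(b)=\{x\in X\mid \langle a_t^*,x\rangle\le b(t)\ \text{ for all } t\in T\},\qquad b\in Y. \tag{1.1}$$

A finite $T$ gives polyhedra, with $Y=\mathbb R^m$. A compact $T$ gives the continuous systems of semi-infinite programming. An arbitrary set with the discrete topology gives $Y=\ell_\infty(T)$, and then the continuity assumption is void.

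We study the multifunction

$$\mathcal F:X\times Y\rightrightarrows X^*,\qquad \mathcal F(x,b)=N(x;\Theta(b)),$$

whose values are the normal cones of convex analysis (empty if $x\notin\Theta(b)$). The problem is to find the Fréchet normal cone

$$\widehat N(\bar z;\operatorname{gph}\mathcal F),\qquad \bar z=(\bar x,\bar b,\bar x^*)\in\operatorname{gph}\mathcal F, \tag{1.2}$$

or equivalently the Fréchet coderivative of $\mathcal F$.

For finite $T$ this problem is solved. Dontchev and Rockafellar [4] and Henrion, Mordukhovich and Nam [6] treated a fixed right-hand side. Yao and Yen [14] estimated (1.2) in $\mathbb R^n$. Nam [10] extended their upper estimate to reflexive spaces and proved it exact for linearly independent active vectors. Qui [11] proved a lower estimate in reflexive spaces and showed that both estimates can be strict. Later, Qui [12] found an exact formula for (1.2) without any independence assumption, and Huy and Yao [7] gave exact formulas for both the Fréchet and the limiting coderivatives. Related results cover generalized polyhedra [1] and smooth nonlinear constraints [5], again with finitely many inequalities.

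For infinite $T$, Cánovas, López, Mordukhovich and Parra [2, 3] computed the coderivative of the feasible set map $\Theta$, whose graph is convex. We know of no earlier formula for the second-order object (1.2) for general infinite systems. The finite theory rests on two facts: normal vectors are nonnegative combinations of active vectors, and inactive indices remain inactive under small perturbations. Both can fail when $T$ is infinite.

Our main result, Theorem 3.3, computes (1.2) under the standing assumptions alone. To state its reflexive form, put

$$\bar s=\bar b-A\bar x,\qquad I=\{t\mid \bar s(t)=0\},\qquad I_r=\{t\mid \bar s(t)\le r\}\quad(r>0).$$

If $X$ is reflexive, then (Theorem 4.2)

$$\widehat N(\bar z;\operatorname{gph}\mathcal F)=\{(-A^*\mu,\mu,v)\mid \mu\in \ell_1(D)-\Lambda,\ v\in V\}, \tag{1.3}$$

where:

- $\Lambda=\{\lambda\in Y^*\mid \lambda\ge0,\ \langle\lambda,\bar s\rangle=0\}$;
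- $D$ is the set of $t\in T$ such that, for some $r>0$, $\bar x^*$ lies outside the closed convex cone generated by $\{a_\tau^*\mid \tau\in I_r\setminus\{t\}\}$;
- $V$ is the set of norm limits, as $r\downarrow0$, of vectors $w_r\in X$ with $Aw_r\le0$ on $I_r$ and $\langle\bar x^*,w_r\rangle=o(r)$.

For finite systems $V$ is the critical cone. For infinite systems it can be smaller, and it depends on the rate at which the slack $\bar s$ grows away from the active indices.

Section 2 collects preliminary facts, and Section 3 proves the general formula. Section 4 derives (1.3) and shows that it requires reflexivity. Section 5 determines when Qui's lower estimate remains valid and evaluates (1.3) for a class of smooth systems. Section 6 computes the limiting normal cone for reflexive $X$, compact $T$ without isolated points and norm continuous coefficients, under the Slater condition.

## 2. Basic definitions and preliminaries

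Products of Banach spaces carry the sum norm. We use the normal cones of [9]. Let $\Omega$ be a subset of a Banach space, $z\in\Omega$ and $\varepsilon\ge0$. A functional $z^*$ belongs to $\widehat N_\varepsilon(z;\Omega)$ if, for every $\varepsilon'>\varepsilon$,

$$\langle z^*,z'-z\rangle\le\varepsilon'\|z'-z\|\quad\text{for all } z'\in\Omega \text{ near } z.$$

The *Fréchet normal cone* is $\widehat N=\widehat N_0$. The *limiting normal cone* $N(z;\Omega)$ consists of the weak\* limits of sequences $z_k^*\in\widehat N_{\varepsilon_k}(z_k;\Omega)$ with $z_k\in\Omega$, $z_k\to z$ and $\varepsilon_k\downarrow0$.

The dual $Y^*$ is a Banach lattice. For $\mu\in Y^*$ and $0\le s\in Y$,

$$\langle\mu^+,s\rangle=\sup_{0\le h\le s}\langle\mu,h\rangle,\qquad \langle|\mu|,s\rangle=\sup_{|h|\le s}\langle\mu,h\rangle. \tag{2.1}$$

For compact $T$ we identify $Y^*$ with the space of signed Radon measures.

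Let $\delta_t$ denote evaluation at $t$. By complete regularity, any values in $[0,1]$ prescribed on a finite subset of $T$ are attained by some $h\in Y$ with $0\le h\le1$. Hence $(\gamma_t)\mapsto\sum_t\gamma_t\delta_t$ embeds $\ell_1(T)$ isometrically in $Y^*$, and such a sum is a positive functional exactly when all $\gamma_t\ge0$. For $J\subset T$ we regard $\ell_1(J)$ as a subspace of $Y^*$ in this way, with $\ell_1(\emptyset)=\{0\}$.

Write $\operatorname{pos}$ for the set of finite nonnegative combinations, and put

$$P(J)=\operatorname{cl}^{w^*}\operatorname{pos}\{a_t^*\mid t\in J\},\qquad P(\emptyset)=\{0\}.$$

Weak\* continuity of the coefficients gives

$$P(\operatorname{cl}J)=P(J). \tag{2.2}$$

If $X$ is reflexive, Mazur's theorem shows that $P(J)$ is also the norm closure of $\operatorname{pos}\{a_t^*\mid t\in J\}$.

We first pass to slack variables, as is done implicitly in the proof of [11, Theorem 4.1]. Let

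$$\Gamma=\{(s,u^*)\in Y\times X^*\mid s\ge0,\ u^*\in N(0;\Theta(s))\}.$$

**Lemma 2.1.** *A triple $(x^*,\mu,v)\in X^*\times Y^*\times X^{**}$ belongs to $\widehat N(\bar z;\operatorname{gph}\mathcal F)$ if and only if $x^*=-A^*\mu$ and $(\mu,v)\in\widehat N((\bar s,\bar x^*);\Gamma)$. The same holds with $N$ in place of $\widehat N$.*

*Proof.* Since $\Theta(b)=x+\Theta(b-Ax)$, the isomorphism $\Phi(x,s,u^*)=(x,s+Ax,u^*)$ maps $X\times\Gamma$ onto $\operatorname{gph}\mathcal F$. Its adjoint is $\Phi^*(x^*,\mu,v)=(x^*+A^*\mu,\mu,v)$. The adjoint and its inverse are weak\* continuous, and they carry $\varepsilon$-normals to one set into $c\varepsilon$-normals to the other, where $c=\max\{\|\Phi\|,\|\Phi^{-1}\|\}$. Finally, a triple is an $\varepsilon$-normal to $X\times\Gamma$ exactly when its first component has norm at most $\varepsilon$ and the other two form an $\varepsilon$-normal to $\Gamma$. Both assertions follow. □

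The next lemma is a standard use of almost active indices; compare [3, Proposition 11].

**Lemma 2.2.** *If $0\le s\in Y$ and $\eta>0$, then*

$$P(\{s=0\})\subset N(0;\Theta(s))\subset P(\{s\le\eta\}).$$

*In particular, $\bar x^*\in P(I_r)$ for every $r>0$.*

*Proof.* The middle set is a weak\* closed convex cone containing $a_t^*$ whenever $s(t)=0$. This gives the first inclusion.

If $u^*\notin P(\{s\le\eta\})$, separation yields $w\in X$ with $\langle u^*,w\rangle>0$ and $Aw\le0$ on $\{s\le\eta\}$. For $\tau>0$ with $\tau\|Aw\|\le\eta$ we have $\tau w\in\Theta(s)$. Thus $u^*\notin N(0;\Theta(s))$. □

## 3. Exact formula

Fix $\bar z\in\operatorname{gph}\mathcal F$. For $r>0$ let

$$H_r=\big\{h\in Y\mid 0\le h\le1,\ \operatorname{dist}\big(\bar x^*,P(I_r\cap\{h=0\})\big)<r\big\}.$$

Thus $h\in H_r$ means that $\bar x^*$ can still be approximated by combinations of almost active vectors after the indices with $h(t)>0$ are discarded. The sets $H_r$ contain $0$ and shrink as $r$ decreases. Put

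$$\alpha_r(\mu)=\sup_{h\in H_r}\langle\mu,h\rangle,\qquad \alpha(\mu)=\lim_{r\downarrow0}\alpha_r(\mu)\ge0.$$

If $g\in Y$ and $0\le g\le h\in H_r$, then $g\in H_r$. So (2.1) gives

$$\alpha_r(\mu)=\alpha_r(\mu^+). \tag{3.1}$$

Let $W_r=\{w\in X^{**}\mid\langle w,u^*\rangle\le0\text{ for all }u^*\in P(I_r)\}$, and define

$$M=\{\mu\in Y^*\mid \langle|\mu|,\bar s\rangle=0,\ \alpha(\mu)=0\},$$

$$V=\{v\in X^{**}\mid \exists\, w_r\in W_r\ (r>0):\ \|w_r-v\|\to0,\ \langle w_r,\bar x^*\rangle=o(r)\text{ as }r\downarrow0\}.$$

For reflexive $X$ we have $W_r=\{w\in X\mid Aw\le0\text{ on }I_r\}$, so $V$ is the cone described in Section 1.

We need a dual description of $V$. Set

$$\beta_r(v)=\frac1r\sup\{\langle v,u^*-\bar x^*\rangle\mid u^*\in P(I_r),\ \|u^*-\bar x^*\|\le r\}.$$

**Lemma 3.1.** *For $v\in X^{**}$ and $r>0$,*

$$\beta_r(v)=\min_{w\in W_r}\Big(\|v-w\|+\frac{|\langle w,\bar x^*\rangle|}{r}\Big).$$

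*Consequently, $v\in V$ if and only if $\beta_r(v)\to0$ as $r\downarrow0$.*

*Proof.* We use the Fenchel–Rockafellar formula [13]: if two proper convex functions are finite at a point where one of them is continuous, then the conjugate of their sum is the infimal convolution of their conjugates, with the infimum attained.

Apply it on $X^*$ to the indicator functions of the closed unit ball $B$ and of $Q=r^{-1}(P(I_r)-\bar x^*)$. By Lemma 2.2, $0\in Q\cap\operatorname{int}B$. The support function of $B\cap Q$ is $\beta_r$, and that of $B$ is the norm. The support function of $Q$ is $+\infty$ outside $W_r$, and on $W_r$ it equals $-\langle w,\bar x^*\rangle/r=|\langle w,\bar x^*\rangle|/r$. □

We prove the necessary conditions for $\varepsilon$-normals, since Section 6 uses them in that form.

**Lemma 3.2.** *Let $\varepsilon\ge0$ and $(\mu,v)\in\widehat N_\varepsilon((\bar s,\bar x^*);\Gamma)$. Then:*

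(a) *$|\langle\mu,h\rangle|\le\varepsilon\|h\|$ whenever $h\in Y$ and $|h|\le c\bar s$ for some $c>0$;*

(b) *$\alpha(\mu)\le\varepsilon$;*

(c) *$\limsup_{r\downarrow0}\beta_r(v)\le3\varepsilon$.*

*Proof.* Fix $\varepsilon'>\varepsilon$. All $(s,u^*)\in\Gamma$ near $(\bar s,\bar x^*)$ satisfy

$$\langle\mu,s-\bar s\rangle+\langle v,u^*-\bar x^*\rangle\le\varepsilon'\big(\|s-\bar s\|+\|u^*-\bar x^*\|\big). \tag{3.2}$$

It suffices to prove the three bounds with $\varepsilon'$ in place of $\varepsilon$.

(a) For $|\tau|\le1/c$ the function $s=\bar s+\tau h$ satisfies $0\le s\le2\bar s$. Hence $\Theta(s)\subset2\Theta(\bar s)$, and so $(s,\bar x^*)\in\Gamma$. Apply (3.2) with small $\tau$ of both signs.

(b) Given $h\in H_r$, choose $u^*\in P(I_r\cap\{h=0\})$ with $\|u^*-\bar x^*\|<r$, and put

$$s=(\bar s-r)^++\sqrt r\,h.$$

This function is nonnegative and vanishes on $I_r\cap\{h=0\}$, so $(s,u^*)\in\Gamma$ by Lemma 2.2. Also $\|s-\bar s-\sqrt r\,h\|\le r$. For all small $r$, independently of $h$, inequality (3.2) yields

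$$\sqrt r\,\langle\mu,h\rangle\le(\|\mu\|+\|v\|)r+\varepsilon'(\sqrt r+2r).$$

Divide by $\sqrt r$, take the supremum over $h\in H_r$, and let $r\downarrow0$.

(c) Put $s=(\bar s-r)^+$. Since $0\le\bar s-s=\min\{\bar s,r\}$, part (a) gives $\langle\mu,\bar s-s\rangle\le\varepsilon' r$. By Lemma 2.2, $(s,u^*)\in\Gamma$ for every $u^*\in P(I_r)$. If also $\|u^*-\bar x^*\|\le r$ and $r$ is small, (3.2) gives $\langle v,u^*-\bar x^*\rangle\le3\varepsilon'r$. □

**Theorem 3.3.** *Let $X$ be any Banach space, and let $t\mapsto a_t^*$ be bounded and weak\* continuous. For every $\bar z\in\operatorname{gph}\mathcal F$,*

$$\widehat N(\bar z;\operatorname{gph}\mathcal F)=\{(-A^*\mu,\mu,v)\mid\mu\in M,\ v\in V\}. \tag{3.3}$$

*Proof.* By Lemma 2.1 we must show that $\widehat N((\bar s,\bar x^*);\Gamma)=M\times V$. The inclusion "$\subset$" follows from Lemma 3.2 with $\varepsilon=0$, together with (2.1) and Lemma 3.1.

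Conversely, let $\mu\in M$ and $v\in V$. Take $(s,u^*)\in\Gamma$ with

$$0<\rho:=\|s-\bar s\|+\|u^*-\bar x^*\|<1,$$

and put $J=\{s\le\rho^2\}$. Then $J\subset I_{2\rho}$, and $u^*\in P(J)$ by Lemma 2.2. Therefore

$$\langle v,u^*-\bar x^*\rangle\le2\rho\,\beta_{2\rho}(v). \tag{3.4}$$

Next consider

$$h=\min\{\rho^{-1}(s-\rho^2)^+,\,1\},\qquad g=s-\rho h.$$

The function $h$ vanishes on $J$, and $\operatorname{dist}(\bar x^*,P(J))\le\rho<2\rho$. Hence $h\in H_{2\rho}$.

Where $s\le\rho+\rho^2$ we have $g=\min\{s,\rho^2\}$. Elsewhere $0<g=s-\rho\le\bar s$. Thus $0\le g\le\rho^2+\bar s$ on $T$. Since $\langle|\mu|,\bar s\rangle=0$, it follows that $\langle\mu,\bar s\rangle=0$ and $\langle\mu,g\rangle\le\rho^2\|\mu\|$. So

$$\langle\mu,s-\bar s\rangle=\rho\langle\mu,h\rangle+\langle\mu,g\rangle\le\rho\,\alpha_{2\rho}(\mu)+\rho^2\|\mu\|. \tag{3.5}$$

Adding (3.4) and (3.5), we obtain

$$\frac{\langle\mu,s-\bar s\rangle+\langle v,u^*-\bar x^*\rangle}{\rho}\le\alpha_{2\rho}(\mu)+\rho\|\mu\|+2\beta_{2\rho}(v).$$

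The right side tends to $0$ as $\rho\downarrow0$. Hence $(\mu,v)$ is a Fréchet normal to $\Gamma$. □

**Remark 1.** In coderivative notation, $\widehat D^*\mathcal F(\bar z)(v)$ equals $\{(-A^*\mu,\mu)\mid\mu\in M\}$ if $-v\in V$, and is empty otherwise. The proof uses no multiplier representation of $\bar x^*$, and it allows $I$ to be empty.

## 4. Reflexive spaces

We now replace the condition $\alpha(\mu)=0$ by a condition on individual indices.

**Definition 1.** An index $t\in T$ is *indispensable* at $\bar z$ if $\bar x^*\notin P(I_r\setminus\{t\})$ for some $r>0$. The set of indispensable indices is denoted by $D$.

Let $t\in D$, and choose $r_t>0$ with $d_t:=\operatorname{dist}(\bar x^*,P(I_{r_t}\setminus\{t\}))>0$. For $0<r\le\min\{r_t,d_t\}$,

$$J\subset I_r\ \text{ and }\ \operatorname{dist}(\bar x^*,P(J))<r\quad\Longrightarrow\quad t\in J. \tag{4.1}$$

**Lemma 4.1.** *Every indispensable index belongs to $I$ and is an isolated point of $T$. The set $D$ is at most countable if $X$ is reflexive, and has at most $n$ elements if $\dim X=n<\infty$.*

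*Proof.* Let $r>0$. If $t\notin I$, then $I_{r'}\subset I_r\setminus\{t\}$ for small $r'>0$. If $t\in I$ is not isolated, then $t\in\operatorname{cl}(I_r\setminus\{t\})$, because $I_r$ is a neighborhood of $t$. In either case Lemma 2.2 and (2.2) give $\bar x^*\in P(I_r\setminus\{t\})$. So $t\notin D$.

If $X$ is reflexive, Lemma 2.2 and Mazur's theorem provide finite sets $F_k$ with

$$F_k\subset I_{1/k},\qquad\operatorname{dist}(\bar x^*,P(F_k))<1/k. \tag{4.2}$$

By (4.1), each $t\in D$ lies in $F_k$ for all large $k$. Hence $D$ is at most countable. If $\dim X=n$, Carathéodory's theorem allows $|F_k|\le n$, which forces $|D|\le n$. □

**Theorem 4.2.** *If $X$ is reflexive, then $M=\ell_1(D)-\Lambda$. Thus* (1.3) *holds at every $\bar z\in\operatorname{gph}\mathcal F$.*

*Proof.* Let $\mu=\sum_{t\in D}\gamma_t\delta_t-\lambda$, where $\sum|\gamma_t|<\infty$ and $\lambda\in\Lambda$. Since $|\mu|\le\sum|\gamma_t|\delta_t+\lambda$ and $D\subset I$, we have $\langle|\mu|,\bar s\rangle=0$. Let $F\subset D$ be finite. By (4.1), every $h\in H_r$ vanishes on $F$ when $r$ is small. Hence

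$$\alpha(\mu)\le\sum_{t\in D\setminus F}|\gamma_t|.$$

As $F$ is arbitrary, $\alpha(\mu)=0$ and $\mu\in M$.

Conversely, let $\mu\in M$. Then $\mu^-\in\Lambda$, so it suffices to prove $\mu^+\in\ell_1(D)$. By (3.1), $\alpha(\mu^+)=0$.

Take $F_k$ as in (4.2), and let $Y_k=\{h\in Y\mid h=0\text{ on }F_k\}$. The annihilator of $Y_k$ is $\ell_1(F_k)$. If $h\in Y_k$ and $\|h\|\le1$, then $|h|\in H_{1/k}$. By the Hahn–Banach theorem and the positivity of $\mu^+$,

$$\operatorname{dist}(\mu^+,\ell_1(F_k))=\big\|\mu^+|_{Y_k}\big\|\le\alpha_{1/k}(\mu^+)\to0.$$

Since $\ell_1(T)$ is closed in $Y^*$, we get $\mu^+=\sum_t\gamma_t\delta_t$ with summable coefficients $\gamma_t\ge0$.

Let $t\notin D$ and $r>0$. Then $\bar x^*\in P(I_r\setminus\{t\})$, so there is a finite $F\subset I_r\setminus\{t\}$ with $\operatorname{dist}(\bar x^*,P(F))<r$. Choose $h\in Y$ with $0\le h\le1$, $h(t)=1$ and $h=0$ on $F$. Then $h\in H_r$, and

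$$\gamma_t\le\langle\mu^+,h\rangle\le\alpha_r(\mu^+).$$

Letting $r\downarrow0$ gives $\gamma_t=0$. Thus $\mu^+\in\ell_1(D)$. □

**Remark 2.** For $Y=\ell_\infty(T)$, elements of $Y^*$ are finitely additive measures. Theorem 4.2 shows that, for reflexive $X$, the positive part of every $\mu\in M$ is nevertheless a countable sum of point masses.

The validity of Theorem 4.2 for all systems characterizes reflexivity.

**Proposition 4.3.** *In every nonreflexive Banach space there are a bounded family $\{a_t^*\}_{t\in\mathbb N}$ and a point $\bar z\in\operatorname{gph}\mathcal F$ for which $M\not\subset\ell_1(\mathbb N)-\Lambda$.*

*Proof.* By James's characterization of reflexivity [8], there are bounded sequences $x_i\in X$ and $f_j\in X^*$ such that $\langle f_j,x_i\rangle=1$ for $j\le i$ and $\langle f_j,x_i\rangle=0$ for $j>i$. Let $f$ be a weak\* cluster point of $(f_j)$. It vanishes at every $x_i$. Give $T=\mathbb N$ the discrete topology, and put

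$$a_j^*=f_j-f_{j+1},\qquad\bar x=0,\qquad\bar b=0,\qquad\bar x^*=f_1-f.$$

Since $\sum_{j\le k}a_j^*=f_1-f_{k+1}$, we have $\bar x^*\in P(\mathbb N)$. So $\bar z\in\operatorname{gph}\mathcal F$.

We have $\langle\bar x^*,x_i\rangle=1$, while $\langle a_j^*,x_i\rangle=0$ for $j\ne i$. Hence

$$\operatorname{dist}(\bar x^*,P(\mathbb N\setminus\{i\}))\ge\big(\sup\nolimits_k\|x_k\|\big)^{-1}\quad\text{for all } i.$$

It follows that $H_r=\{0\}$ for small $r$. As $\bar s=0$, we obtain $M=\ell_\infty^*$.

Let $L\in\ell_\infty^*$ be a Banach limit. Suppose that $L=\sum\gamma_j\delta_j-\lambda$ with $(\gamma_j)$ summable and $\lambda\ge0$. Evaluating at the characteristic function of $\{j\mid j\ge k\}$ gives $1\le\sum_{j\ge k}\gamma_j$ for every $k$, which is impossible. □

## 5. Lower estimate

In this section $X$ is reflexive. Let $K$ be the *critical cone*, that is, the intersection of $\{\bar x^*\}^\perp$ with the tangent cone to $\Theta(\bar b)$ at $\bar x$. Put

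$$E_0=\{(A^*\lambda,-\lambda,v)\mid\lambda\in\Lambda,\ v\in K\}.$$

For finite $T$ this is the set (3.4) of [11]. The further requirement made there, that the first component be polar to $K$, is automatic because $A^*\lambda\in N(\bar x;\Theta(\bar b))$. For finite $T$, [11, Theorem 4.1] states that

$$E_0\subset\widehat N(\bar z;\operatorname{gph}\mathcal F). \tag{5.1}$$

The second question of Yao and Yen [14], answered negatively in [11], asked whether the reverse inclusion always holds. Theorem 4.2 decides both inclusions at any given point of any system (1.1).

**Corollary 5.1.** *One has $V\subset K$, and* (5.1) *holds if and only if $V=K$. The reverse inclusion holds if and only if $D=\emptyset$. In particular, $E_0$ is an upper estimate whenever $T$ has no isolated points.*

*Proof.* As in the proof of Lemma 2.2, every $w\in W_r$ is a feasible direction for $\Theta(\bar b)$ at $\bar x$. The tangent cone is closed, so $V\subset K$. The remaining assertions follow from (1.3) and Lemma 4.1, since $\delta_t\in M\setminus(-\Lambda)$ for each $t\in D$. □

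Suppose that the set $\{a_t^*\mid t\in T\}$ is finite. Then $\{a_t^*\mid t\in I_r\}$ equals a fixed set $S$ for all small $r$. Each $a\in S$ satisfies $\inf\{\bar s(t)\mid a_t^*=a\}=0$, and so $a\in N(\bar x;\Theta(\bar b))$. Hence $K\subset W_r$ for small $r$, which gives $V=K$.

For finite $T$, formula (1.3) therefore says that $v\in K$, that $\mu_t=0$ for $t\notin I$, and that $\mu_t\le0$ for $t\in I\setminus D$. This contains (5.1). It is the case already settled in [12, 7].

For normalized systems in a Euclidean space, this finiteness is also necessary for (5.1) to hold everywhere.

**Proposition 5.2.** *Let $X=\mathbb R^n$ be Euclidean and $\|a_t^*\|=1$ for all $t$. Then* (5.1) *holds at every point of $\operatorname{gph}\mathcal F$ if and only if $\{a_t^*\mid t\in T\}$ is finite.*

*Proof.* Sufficiency was shown above. If the set is infinite, there are a unit vector $e$ and indices $t_k$ with $0<r_k:=\|a_{t_k}^*-e\|\to0$. Passing to a subsequence, assume that $(a_{t_k}^*-e)/r_k$ converges to a unit vector $v$. Since $\langle a_{t_k}^*-e,e\rangle=-r_k^2/2$, we have $v\perp e$.

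Take $\bar b\equiv1$ and $\bar x=\bar x^*=e$. The set $\Theta(\bar b)$ contains the unit ball and lies in the half-space $\{x\mid\langle e,x\rangle\le1\}$. So $\bar z\in\operatorname{gph}\mathcal F$ and $v\in K=\{e\}^\perp$.

On the other hand, $\bar s(t_k)=r_k^2/2\le r_k$, so $t_k\in I_{r_k}$. Therefore

$$\beta_{r_k}(v)\ge\langle v,a_{t_k}^*-e\rangle/r_k\to1.$$

By Lemma 3.1, $v\notin V$, and (5.1) fails. □

**Example 1.** Let $X=\mathbb R^2$, $T=[-1,1]$, $a_t^*=(t,1)$ and $\bar b(t)=|t|^p$, where $p>0$. Take $\bar x=0$ and $\bar x^*=(0,1)$. For every $p$ we have $I=\{0\}$, $D=\emptyset$ and $K=\mathbb R\times\{0\}$. For $0<r<1$,

$$W_r=\{w\mid w_2\le-r^{1/p}|w_1|\}.$$

Hence $V=K$ if $p<1$, while $V=\{0\}$ if $p\ge1$. Thus (5.1) can fail with a single, nonzero active vector.

For all $p\le1$ the feasible set is the same polyhedron $\{x\mid x_2\le0,\ |x_1|+x_2\le1\}$. Comparing $p=1$ with $p<1$ shows that the coefficients, the feasible set, the active indices and $(\bar x,\bar x^*)$ do not determine (1.2). Some information on the growth of $\bar s$ must enter any exact formula.

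We next evaluate $V$ for smooth systems. The *Slater condition* holds at $\bar b$ if some $x^0\in X$ satisfies $Ax^0<\bar b$ everywhere on $T$.

**Lemma 5.3.** *Let $T$ be compact, and let the Slater condition hold at $\bar b$. Then there are $d\in X$ and $r_0>0$ with $Ad\le-1$ on $I_{r_0}$. Moreover, $v\in V$ whenever*

$$\langle\bar x^*,v\rangle=0\quad\text{and}\quad\psi(r):=\sup_{I_r}(Av)^+=o(r),$$

*where the supremum over the empty set is $0$.*

*Proof.* By compactness, $A(x^0-\bar x)\le\bar s-2r_0$ for some $r_0>0$. Take $d=(x^0-\bar x)/r_0$. For the second assertion, use $w_r=v+\psi(r)d$ for $r\le r_0$. □

**Proposition 5.4.** *Let $T\subset\mathbb R^q$ be compact, $q\ge1$, and let the Slater condition hold at $\bar b$. Suppose that $I=\{t_1,\dots,t_m\}\subset\operatorname{int}T$ and that $\bar x^*=\sum_i\lambda_ia_{t_i}^*$ with all $\lambda_i>0$. Suppose also that, near each $t_i$, the map $t\mapsto a_t^*$ is of class $C^2$ and*

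$$c|t-t_i|^2\le\bar s(t)\le c^{-1}|t-t_i|^2$$

*for a constant $c>0$. Then $M=-\operatorname{pos}\{\delta_{t_1},\dots,\delta_{t_m}\}$ and*

$$V=\{v\in X\mid(Av)(t_i)=0,\ \nabla(Av)(t_i)=0,\ \nabla^2(Av)(t_i)\preceq0\ \text{ for } i=1,\dots,m\}.$$

*Proof.* No $t_i$ is isolated, so $D=\emptyset$ and $M=-\Lambda$. This is the first formula.

Let $v$ satisfy the listed conditions. Then $\langle\bar x^*,v\rangle=0$. By compactness, for small $r$ every point of $I_r$ lies within $\sqrt{r/c}$ of some $t_i$. Taylor's formula gives $\sup_{I_r}(Av)^+=o(r)$, so $v\in V$ by Lemma 5.3.

Conversely, let $v\in V$, with vectors $w_r$ as in the definition. The terms of the sum

$$\sum_i\lambda_i(Aw_r)(t_i)=\langle\bar x^*,w_r\rangle=o(r)$$

are nonpositive. Hence $(Aw_r)(t_i)=o(r)$ and $(Av)(t_i)=0$ for each $i$.

Fix $\xi\in\mathbb R^q$ with $|\xi|^2\le c$. For small $r$ the points $t_i\pm\sqrt r\,\xi$ belong to $I_r$. Expanding $a_t^*$ at $t_i$ and using the boundedness of $w_r$, we get

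$$0\ge(Aw_r)(t_i\pm\sqrt r\,\xi)=\pm\sqrt r\,\nabla(Aw_r)(t_i)\cdot\xi+\frac r2\,\xi^{\top}\nabla^2(Aw_r)(t_i)\,\xi+o(r).$$

Dividing by $\sqrt r$ and letting $r\downarrow0$ gives $\nabla(Av)(t_i)\cdot\xi=0$. Adding the two inequalities, dividing by $r$ and letting $r\downarrow0$ gives $\xi^{\top}\nabla^2(Av)(t_i)\,\xi\le0$. □

## 6. Limiting normal cone

Under the assumptions of this section, the dependence on the growth of $\bar s$ disappears when we pass to limiting normals.

**Lemma 6.1.** *If $X$ is reflexive and $T$ is compact without isolated points, then $\alpha(\mu)=\|\mu^+\|$ for all $\mu\in Y^*$.*

*Proof.* The set $Z=\{t\mid\mu^+(\{t\})=0\}$ has at most countable complement, so it is dense by Baire's theorem. Fix $r>0$. The set $U=\{\bar s<r\}$ is open, so (2.2) and Lemma 2.2 give $\bar x^*\in P(U)=P(U\cap Z)$.

Choose a finite $F\subset U\cap Z$ with $\operatorname{dist}(\bar x^*,P(F))<r$. Every $h\in Y$ with $0\le h\le1$ and $h=0$ on $F$ belongs to $H_r$. By regularity of the measure and Urysohn's lemma,

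$$\alpha_r(\mu^+)\ge\mu^+(T\setminus F)=\|\mu^+\|.$$

The opposite inequality is clear, and (3.1) finishes the proof. □

**Theorem 6.2.** *Let $X$ be reflexive, $T$ compact without isolated points, and $t\mapsto a_t^*$ norm continuous. Let $\bar z\in\operatorname{gph}\mathcal F$, and assume the Slater condition at $\bar b$. Then $N(\bar z;\operatorname{gph}\mathcal F)$ consists exactly of the triples $(A^*\lambda,-\lambda,v)$, with $\lambda\in Y^*$ and $v\in X$, such that*

$$\lambda\ge0,\qquad\operatorname{supp}\lambda\subset I\cap\{Av\le0\},\qquad\bar x^*\in P(I\cap\{Av=0\}). \tag{6.1}$$

*Proof.* For $v\in X$ write $J=I\cap\{Av\le0\}$ and $J_0=I\cap\{Av=0\}$. By Lemma 2.1, we must show that (6.1) is equivalent to $(-\lambda,v)\in N((\bar s,\bar x^*);\Gamma)$. The preceding results apply at any $(s,u^*)\in\Gamma$, since $s$ is the slack of the point $(\bar x,s+A\bar x,u^*)\in\operatorname{gph}\mathcal F$.

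*Sufficiency.* Assume (6.1), and put

$$s_k=\bar s+\frac1k\sqrt{(Av)^+}.$$

The zero set of $s_k$ is $J\supset J_0$. Hence $\langle\lambda,s_k\rangle=0$, and $(s_k,\bar x^*)\in\Gamma$ by Lemma 2.2. Since $s_k\ge\bar s$, the Slater condition holds at $s_k+A\bar x$.

The inclusion $\bar x^*\in P(J_0)$ gives $\langle\bar x^*,v\rangle=0$. On $\{s_k\le r\}$ we have $(Av)^+\le k^2r^2$. For each fixed $k$, Lemma 5.3 and Theorem 4.2 therefore give

$$(-\lambda,v)\in\widehat N((s_k,\bar x^*);\Gamma).$$

As $s_k\to\bar s$, the pair $(-\lambda,v)$ is a limiting normal.

*Necessity.* Take $(s_k,u_k^*)\to(\bar s,\bar x^*)$ in $\Gamma$, positive numbers $\varepsilon_k\to0$, and $(\mu_k,v_k)\in\widehat N_{\varepsilon_k}((s_k,u_k^*);\Gamma)$ converging weak\* to $(-\lambda,v)$. Lemmas 3.2(b) and 6.1 give $\|\mu_k^+\|\le\varepsilon_k$. Hence $\lambda\ge0$.

By Lemmas 3.2(c) and 3.1, there are $r_k\in(0,1/k)$ and $w_k\in X$ such that

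$$Aw_k\le0\ \text{ on }\ T_k:=\{s_k\le r_k\},\qquad\|w_k-v_k\|+|\langle u_k^*,w_k\rangle|\le4\varepsilon_k.$$

Thus $(w_k)$ is bounded and converges weakly to $v$, and

$$\langle\bar x^*,v\rangle=\lim_k\langle u_k^*,w_k\rangle=0. \tag{6.2}$$

Since $\{a_t^*\mid t\in T\}$ is norm compact, $Aw_k\to Av$ uniformly.

The function $\varphi=\bar s+(Av)^+$ is nonnegative and has zero set $J$. On $T_k$ it satisfies

$$\varphi\le\eta_k:=r_k+\|s_k-\bar s\|+\|Aw_k-Av\|,\qquad\eta_k\to0. \tag{6.3}$$

Put $h_k=(\varphi-\eta_k)^+$. This function vanishes on $T_k$, so $0\le h_k\le\|\varphi\|r_k^{-1}s_k$. Lemma 3.2(a) gives $|\langle\mu_k,h_k\rangle|\le\varepsilon_k\|\varphi\|$. The sequence $(\mu_k)$ is bounded and $h_k\to\varphi$ uniformly. Hence $\langle\lambda,\varphi\rangle=0$, which means that $\operatorname{supp}\lambda\subset J$.

It remains to prove $\bar x^*\in P(J_0)$. By Lemma 2.2 and Mazur's theorem, there are finitely supported measures $\nu_k\ge0$ on $T_k$ with $\|A^*\nu_k-u_k^*\|\le1/k$. Take $d$ and $r_0$ from Lemma 5.3. For large $k$ we have $T_k\subset I_{r_0}$, and so

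$$\|\nu_k\|\le-\langle A^*\nu_k,d\rangle.$$

Thus $(\nu_k)$ is bounded and has a weak\* cluster point $\nu\ge0$. It satisfies $A^*\nu=\bar x^*$ and, by (6.3), $\langle\nu,\varphi\rangle=0$. So $\operatorname{supp}\nu\subset J$.

On $J$ we have $Av\le0$, whereas $\langle\nu,Av\rangle=0$ by (6.2). Therefore $\operatorname{supp}\nu\subset J_0$. Consequently $\langle\bar x^*,w\rangle=\langle\nu,Aw\rangle\le0$ for every $w\in X$ with $Aw\le0$ on $J_0$. By separation, $\bar x^*\in P(J_0)$. □

**Remark 3.** Theorem 6.2 does not cover index sets with isolated points. It therefore complements the formula of Huy and Yao [7] for limiting normals of finite systems and does not contain it. Theorems 3.3 and 4.2 on Fréchet normals have no such restriction.
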